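# Near-Optimal Listwise Preference Learning under Pointwise Ranking Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for reward learning from corrupted preferences mostly concern pairwise comparisons. There, a corruption rate $\rho$ leaves an error of order $\rho$ however much data is collected. We study Plackett–Luce rankings of $K$ candidates whose law, conditional on the list, may be moved by $\rho<1/2$ in total variation. For bounded rewards and $\rho$ bounded away from $1/2$, we show that the optimal limiting error is $\Theta(\rho/\sqrt K)$. A min–max objective attains it for every finite reward class.

Our main result is a polynomial-time algorithm for linear rewards with error $O(\rho\sqrt{\log(1/\rho)/K})$. The error is dimension-free, and the lists may be arbitrary and adaptively chosen. We also show that minimizing a loss of the scores and the ranking cannot deliver this gain. At fixed $\rho$, every convex loss has worst-case error bounded below independently of $K$, and every loss whatsoever has error at least $K^{-o(1)}$ on some two-element reward class.

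## 1 Introduction

Language models are commonly aligned by fitting an explicit or implicit reward to preference labels (Rafailov et al., 2023). When a label ranks $K$ responses, the standard model is Plackett–Luce (PL). With clean labels, longer lists are known to improve sample efficiency (Lee et al., 2025).

Wu et al. (2026) consider rankings that are themselves unreliable. They place a total-variation (TV) ball around the label of each realized list, compute the worst-case PL loss by sorting, and prove optimization rates. Their experiments suggest that robustness helps to make longer lists useful. Their theory does not bound the distance between the learned and true rewards.

This paper determines how much longer lists can help. The answer is not obvious, because a long clean ranking carries more information and a long corrupted ranking carries more false comparisons. We show that the unavoidable error falls as $K^{-1/2}$. Even if 49% of the rankings are adversarial, the error of a polynomial-time estimator can be driven to zero by lengthening the lists.

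The algorithmic difficulty is that nothing is assumed about the distribution of the lists. A few clean lists on which the current estimate is badly wrong can dominate the second moments and hide the corrupted rankings. We first control the *fourth* moment of the error across lists, at scale $\rho^{3/4}$. This is enough for a subsequent reweighting step to reach the near-optimal rate.

### 1.1 Contributions

- **The optimal error floor.** The floor is $\Theta(\rho/\sqrt K)$ (Proposition 1 and Theorem 1). The pointwise constraint is essential: under a dataset-level budget, the floor is $\Omega(\sqrt\rho)$ for every $K$.
- **A near-optimal polynomial-time algorithm.** For linear rewards we attain the floor up to $\sqrt{\log(1/\rho)}$, with no coverage or moment condition (Theorem 2). The result covers offline and policy-induced lists and gives a global policy guarantee.
- **A barrier for loss functions.** In the worst case, convex losses leave an error that does not vanish with $K$ (Theorem 3). Arbitrary losses gain at most a factor $K^{o(1)}$ (Theorem 4).

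### 1.2 Relation to Prior Robust Learning

The closest algorithmic results are of two kinds. Chen et al. (2021) allow arbitrary covariates, with one scalar label per observation. Learning from untrusted batches (Qiao and Valiant, 2018; Jain and Orlitsky, 2020) gains the square root of the batch size, with all clean samples drawn from one distribution. Theorem 2 obtains that gain with arbitrary covariates. Table 1 compares the guarantees, and Appendix A credits the techniques we use.

**Table 1.** Error due to corruption, for bounded rewards and $\rho$ bounded away from $1/2$.

| Work | Observation | Covariates | Error | Polynomial time |
|---|---|---|---|---|
| Wu et al. (2026) | Ranking | Fixed or policy-induced | Not analyzed; see Theorem 3 | Yes (offline) |
| Weng et al. (2026) | Comparison | General | $O(\rho)$ | Optimizes over the class |
| Chen et al. (2021) | Real label | Arbitrary | $O(\rho\sqrt{\log(1/\rho)})$ | Yes |
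| Jain and Orlitsky (2020) | $K$ i.i.d. symbols | None | $O(\rho\sqrt{\log(1/\rho)/K})$ | Yes |
| Theorem 1 | Ranking | Arbitrary, adaptive | $O(\rho/\sqrt K)$ | Optimizes over the class |
| Theorem 2 | Ranking | Arbitrary, adaptive | $O(\rho\sqrt{\log(1/\rho)/K})$ | Yes |

## 2 Background: From Ranking Labels to Reward Error

A list $X$ consists of a prompt and $K\ge2$ responses. A reward $f$ assigns it scores $f(X)\in\mathbb R^K$. For $s\in\mathbb R^K$, the PL law on rankings $\sigma\in S_K$ is
$$P_s(\sigma)=\prod_{t=1}^K\frac{e^{s_{\sigma_t}}}{\sum_{l\ge t}e^{s_{\sigma_l}}}.$$
It is the law of the order in which independent exponential clocks with rates $e^{s_j}$ ring. The *range* of $s$ is $\max_js_j-\min_js_j$.

**Assumption 1 (Pointwise corruption).** Fix $\rho\in(0,1/2)$ and $R\ge1$. For $i=1,\dots,n$, the list $X_i$ is chosen by any rule, which may depend on the past. The true scores $f^\star(X_i)$ have range at most $R$. Given the past and $X_i$, the law of the observed ranking $\tilde\sigma_i$ is within TV distance $\rho$ of $P_{f^\star(X_i)}$.

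This is the statistical counterpart of the ambiguity set of Wu et al. It holds whenever a clean PL ranking is replaced by a draw from their TV ball around it.

Only score differences are identifiable, so we measure error by
$$\|u\|_{\rm pw}^2=\frac1{K(K-1)}\sum_{j\ne l}(u_j-u_l)^2,\qquad \mathrm{Err}_n(f)^2=\frac1n\sum_{i=1}^n\|f(X_i)-f^\star(X_i)\|_{\rm pw}^2 .$$
For i.i.d. lists, $\mathrm{Err}(f)$ denotes the population version. Throughout,
$$\phi(t)=\frac1{1+e^{-t}},\qquad \kappa=\phi'(R),\qquad \gamma=1-2\rho,\qquad m=\lfloor K/2\rfloor .$$
The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants, and $\delta\in(0,1)$.

**Lemma 1 (Matched pairs).** Let $(j_e,l_e)_{e\le m}$ be disjoint pairs of candidates. Under $P_s$, the events "$j_e$ precedes $l_e$" are independent, with probabilities $\phi(s_{j_e}-s_{l_e})$. If the pairs are chosen uniformly at random, then $\mathbb E\sum_e(u_{j_e}-u_{l_e})^2=m\|u\|_{\rm pw}^2$ for every $u$.

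*Proof.* Disjoint pairs involve disjoint clocks. Each pair of a random matching is uniformly distributed. ∎

## 3 Pointwise TV-Robust Min–Max Objective

We begin with what no estimator can do.

**Proposition 1 (Error floor).** For every $K,n,\rho$ and every estimator, there is a one-dimensional linear instance of Assumption 1 with $R=1$ on which $\mathrm{Err}_n\ge\rho/(3\sqrt K)$ with probability at least $1/2$. If only the average of the $n$ TV distances is bounded by $\rho$, and $n\ge1/\rho$, the lower bound becomes $\sqrt\rho/4$.

To match the first bound, we compare rewards two at a time.

**Definition 1 (Min–max objective).** For $s,s'\in\mathbb R^K$, let $\tau=\mathrm{TV}(P_s,P_{s'})$ and $g(\sigma)=\operatorname{sgn}(P_s(\sigma)-P_{s'}(\sigma))$. Put $\tau_0=\min\{4\rho,\rho+\frac12\}$. Set $T(s,s';\sigma)=0$ if $\tau<\tau_0$, and otherwise
$$T(s,s';\sigma)=\frac{\|s-s'\|_{\rm pw}^2}{\tau}\Big(g(\sigma)-\frac{\mathbb E_{P_s}g+\mathbb E_{P_{s'}}g}{2}\Big).$$
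For a reward class $\mathcal F$, the estimator is
$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{f'\in\mathcal F}\ \sum_{i=1}^nT\big(f'(X_i),f(X_i);\tilde\sigma_i\big).$$

**Theorem 1 (Optimal floor for general classes).** Suppose Assumption 1 holds, $\mathcal F$ is finite and contains $f^\star$, and all its score vectors have range at most $R$. With probability at least $1-\delta$,
$$\mathrm{Err}_n(\hat f)^2\le \frac{C\rho^2\log(2/\gamma)}{\kappa^2K}+C\Big(R^2+\frac1{\kappa^2K}\Big)\frac{\log(|\mathcal F|/\delta)}{\gamma^2n}.$$

Both results are proved in Appendix C.

## 4 Tractable Estimation

The min–max objective is nonconvex. We now give an efficient estimator for linear rewards, which are the implicit rewards of log-linear policies.

**Assumption 2 (Linear rewards).** We have $f_\theta(X)_j=\theta^\top\psi_j(X)$, with known features $\psi_j(X)\in\mathbb R^d$ of norm at most $1$. The truth is $f_{\theta^\star}$ with $\|\theta^\star\|\le B$, where $B\ge1$. Without loss of generality, $R\le2B$.

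**Theorem 2 (Near-optimal error in polynomial time).** Suppose Assumptions 1 and 2 hold and
$$n\ge\big(d+\log(2/\delta)\big)(KB/\rho)^{C_2}.$$
Algorithm 1 with $\nu=0$ runs in polynomial time. With probability at least $1-\delta$, its output satisfies $\|\hat\theta\|\le B$ and
$$\mathrm{Err}_n(f_{\hat\theta})\le\frac{C}{\kappa^{3/2}\gamma}\cdot\rho\sqrt{\frac{\log(1/\rho)}K}.\tag{1}$$

### 4.1 The Algorithm

Write $\hat{\mathbb E}$ for the average over $i\in[n]$, with the index $i$ suppressed. The function $\phi$ acts coordinatewise. Pseudo-expectations are defined in Appendix B.

**Algorithm 1.** Given a slack $\nu\ge0$, set $\eta=(\rho/(KB))^{C_1}$ and $\zeta=C_0(\rho^{3/4}+\nu)/(\kappa\gamma)$. Let $\mathcal T\subset[-R,R]$ be a grid of mesh at most $\eta$.

*Step 0: match.* Draw an independent uniform matching for each list. Let $A_i\in\mathbb R^{m\times d}$ have rows $A_{ie}=\psi_{j_e}(X_i)-\psi_{l_e}(X_i)$. Let $\tilde y_{ie}$ indicate that $j_e$ precedes $l_e$ in $\tilde\sigma_i$. Put $H_i=A_i^\top A_i$ and, for $r\in\mathbb R^m$,
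$$Z_i(r)=\sum_{e\ne e'}r_er_{e'}A_{ie}A_{ie'}^\top,\qquad U_i(r)=\sum_{e_1,\dots,e_4\text{ distinct}}\ \bigotimes_{k=1}^4 r_{e_k}A_{ie_k}.$$

*Step 1: coarse fit.* Introduce variables $\theta\in\mathbb R^d$, corruption flags $u_i$, residuals $r_i\in\mathbb R^m$ and offsets $o_i\in\mathbb R^m$. Find a degree-8 pseudo-expectation $\tilde{\mathbb E}$ satisfying, for all $i,e$ and $t\in\mathcal T$,
$$u_i^2=u_i,\qquad r_{ie}^2\le1,\qquad\|o_i\|^2\le\nu^2,\qquad\|\theta\|^2\le B^2,\tag{2}$$
$$(1-u_i)\Big[\big(\tilde y_{ie}-r_{ie}-o_{ie}-\phi(t)\big)(A_{ie}^\top\theta-t)-\kappa(A_{ie}^\top\theta-t)^2\Big]\ge0.\tag{3}$$
Require also that $\tilde{\mathbb E}\|W\|^2\le\eta^2$ for each $W$ among
$$\hat{\mathbb E}(u-\rho),\qquad\hat{\mathbb E}(u-\rho)H\otimes H,\qquad\hat{\mathbb E}(A^\top r)\otimes H,\qquad\hat{\mathbb E}\,U(r).\tag{4}$$
Set $\theta_1=\tilde{\mathbb E}\theta$ and $\tilde r_i=\tilde y_i-\phi(A_i\theta_1)$.

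*Step 2: reweight.* Find $w\in[0,1]^n$ and $\lambda\in\mathbb R_+^n$ such that
$$\hat{\mathbb E}(1-w)\le\rho+\eta,\qquad\hat{\mathbb E}(1-w)H\preceq\rho\,\hat{\mathbb E}H+\eta I,\tag{5}$$
$$\hat{\mathbb E}\lambda^2\le\zeta^4,\qquad\hat{\mathbb E}\,wZ(\tilde r)\preceq\hat{\mathbb E}(\rho+\lambda)H+\eta I.\tag{6}$$

*Step 3: refit.* Return a minimizer $\hat\theta$ of the soft-label logistic loss
$$\hat{\mathbb E}\Big[\sum_e\log\big(1+\exp((A\theta)_e)\big)-\big\langle\phi(A\theta_1)+w\tilde r,\,A\theta\big\rangle\Big]$$
subject to $\|\theta\|\le B$, $\max_i\|A_i\theta\|_\infty\le R$, and $\hat{\mathbb E}\|A(\theta-\theta_1)\|^4\le\zeta^4$.

Steps 1 and 2 are semidefinite programs of polynomial size, and Step 3 is convex. Constraint (3) encodes the logistic link through monotonicity alone, which keeps the degree constant. The key estimate is the following.

**Proposition 2 (Fourth-moment accuracy).** Under the hypotheses of Theorem 2, with probability at least $1-\delta$, Step 1 is feasible and $\hat{\mathbb E}\|A(\theta_1-\theta^\star)\|^4\le\zeta^4$.

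After Step 3, the inaccuracy of $\theta_1$ contributes a term of order $\sqrt\rho\,\zeta^2\asymp\rho^2$ to $K\,\mathrm{Err}_n^2$. This is why the exponent $3/4$ suffices. Appendix D contains the proofs for this section.

**Remark 1 (The logarithm).** The matched-pair problem contains robust mean estimation for binary product distributions. For that problem, efficient statistical-query algorithms cannot remove the factor $\sqrt{\log(1/\rho)}$ (Diakonikolas et al., 2022). We do not prove such a bound for full rankings.

**Remark 2 (Unknown $\rho$).** Lepski's rule removes the need to tune $\rho$. Run the algorithm at $\rho_j=2^{-j}\rho_0$, starting from an upper bound $\rho_0<1/2$ and continuing as far as $n$ permits after a union bound. Let $b_j$ be the bound (1) at $\rho_j$. Select the largest $J$ such that $\hat\theta_J$ is within $2b_j$ of $\hat\theta_j$ for all $j\le J$, in the seminorm defining $\mathrm{Err}_n$. Every index with $\rho_j\ge\rho$ passes this test, so the selected error is at most $3b_j$ for every such index.

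### 4.2 Offline and Online Consequences

Let $\pi_\theta(\cdot|x)\propto\pi_{\rm ref}(\cdot|x)\exp(\theta^\top\psi(x,\cdot))$. Let $J(\pi)$ be the expected true reward of $\pi$ minus its expected KL divergence from $\pi_{\rm ref}$.

**Corollary 1 (Population and policy guarantees).** Under the hypotheses of Theorem 2, each of the following holds with probability at least $1-\delta$.

(a) If the lists are i.i.d., then (1) holds for $\mathrm{Err}(f_{\hat\theta})$.

(b) Suppose the prompts are i.i.d. and list $i$ is drawn from $\pi_{\vartheta_i}^{\otimes K}$, where $\vartheta_i$ is any function of the past with $\|\vartheta_i\|\le B$. Then
$$\max_\pi J(\pi)-J(\pi_{\hat\theta})\le \frac{e^{CB}\rho^2\log(1/\rho)}{\gamma^2K}.$$

The gain from long lists also survives small errors in every ranking.

**Corollary 2 (Local errors and misspecification).** Weaken the hypotheses of Theorem 2 as follows:

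- $\|f^\star(X_i)-f_{\theta^\star}(X_i)\|_\infty\le\varepsilon\le1$, and $f_{\theta^\star}(X_i)$ has range at most $R$.
- Given the past and $X_i$, the ranking $\tilde\sigma_i$ can be coupled with a draw from $P_{f^\star(X_i)}$ so that, with probability at least $1-\rho$, they differ by moving at most $k\le K$ candidates.

Then, with probability at least $1-\delta$, Step 1 with $\nu=\sqrt k+\varepsilon\sqrt m/2$ gives
$$\mathrm{Err}_n(f_{\theta_1})\le\frac C{\kappa\gamma}\Big(\frac{\rho^{3/4}+\sqrt k}{\sqrt K}+\varepsilon\Big).$$

The near-tie and top-rank corruptions of Wu et al. each move one candidate. They are therefore covered with $k=1$, even when applied to all rankings.

## 5 Limits of Loss Minimization

A *listwise loss* is any function $\ell:\mathbb R^K\times S_K\to\mathbb R$. It may depend on $K$ and $\rho$. For i.i.d. data, its population risk is $\mathcal L(\theta)=\mathbb E\,\ell(f_\theta(X),\tilde\sigma)$. Both instances below are i.i.d. and satisfy Assumptions 1 and 2 with $B=R=1$.

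### 5.1 Convex Losses

**Theorem 3 (Convex losses have a nonvanishing error).** For every $K$, $\rho$ and every listwise loss that is convex in the scores, there is an instance with $d=1$ on which $\theta=0$ minimizes $\mathcal L$ over $\mathbb R$, while
$$\mathrm{Err}(f_0)\ge c\rho\max\{\sqrt\rho,\ 1/\log K\}.$$

This applies to the robust PL loss of Wu et al. at every radius. That loss is strictly convex along nonconstant score directions, so $\theta=0$ is its only minimizer.

### 5.2 Arbitrary Losses

**Theorem 4 (No loss gains a power of $K$).** For every $K$, $\rho$ and every listwise loss, there are an instance with $d=2$ and a parameter $\theta'$ such that $\mathcal L(\theta')\le\mathcal L(\theta^\star)$ and
$$\mathrm{Err}(f_{\theta'})\ge\frac{\rho^2}{36}\exp\Big(-\frac32\sqrt{\log(3/\rho)\log K}\Big).$$
Moreover, $\|\theta'\|\le1$ and the scores of $f_{\theta'}$ have range at most $1$.

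No continuity is assumed. At fixed $\rho$, a risk minimizer over $\{f_{\theta^\star},f_{\theta'}\}$ has error at least $K^{-o(1)}$, whereas Theorem 1 gives limiting error $O(K^{-1/2})$ on the same class. Both theorems are proved in Appendix E.

## 6 Conclusion

Under pointwise ranking corruption, lists of length $K$ reduce the unavoidable reward error by a factor $\sqrt K$. For linear rewards, nearly all of this gain is available in polynomial time on arbitrary lists. Obtaining it uniformly over reward classes requires more than a change of loss function.

**Limitations.** The constants grow exponentially with the reward range $R$. The polynomials in Theorem 2 have large degree, so the algorithm is not yet practical, and the bounds say little at small values such as $K=4$. Theorems 3 and 4 concern losses that see only the scores and the ranking. Theorem 4 does not locate the minimizer over a full parameter ball.

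## Appendix A. Additional Related Work

Liu and Moitra (2023) robustly learn a Mallows model on one fixed set of items. The batch regression results of Das et al. (2023) and Diakonikolas et al. (2025) tolerate a majority of bad batches, but assume i.i.d. hypercontractive covariates.

Several of our tools have precedents:

- Lemma 1 is the independent rank-breaking of Hajek et al. (2014).
- Definition 1 combines centered Scheffé statistics, as in Baraud (2021), with a disagreement threshold, as in Amortila et al. (2024).
- The product-measure inequality within Lemma C.1 is known (Kontorovich, 2025). We include a proof.
- Step 1 follows the sum-of-squares approach to robust regression (Klivans et al., 2018; Bakshi and Prasad, 2021).
- Constraint (5) is the spectral subsampling constraint of Chen et al. (2021). The second tensor in (4) is a fourth-order version.
- Deleting the diagonal in $Z_i$ follows the product-distribution filter of Diakonikolas et al. (2016).

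Chen et al. also prove a lower bound for convex losses in scalar regression, and Amortila et al. give a two-function lower bound for least squares. Neither concerns list length or arbitrary losses.

## Appendix B. Notation and conventions

Tensor norms are Euclidean. We write $O_*(\eta)$ for a quantity of absolute value at most $(KB)^C\eta$. We choose $C_1$ so that every such quantity below is at most $\rho^4/K$, and then choose $C_2$ large enough.

A degree-8 pseudo-expectation is a linear functional on polynomials of degree at most 8 with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le4$. It satisfies $g\ge0$ if $\tilde{\mathbb E}[gp^2]\ge0$, and $g=0$ if $\tilde{\mathbb E}[gp]=0$, whenever these products have degree at most 8. Cauchy–Schwarz holds for factors of degree at most 4.

As is customary, we treat convex programs as solved exactly. All variables are explicitly bounded, and the proofs use multipliers of polynomial bit length, so the exponentially small error of the ellipsoid method is harmless.

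We use the following inequality (Pinelis, 1994, Theorem 3.5). If $D_1,\dots,D_n$ are martingale differences in a Hilbert space with $\|D_i\|\le b$, then
$$\mathbb P(\|\hat{\mathbb E}D\|\ge\eta)\le2e^{-n\eta^2/(2b^2)}.\tag{B.1}$$

If $b\in\{0,1\}^K$ has $k$ ones, then $\|b\|_{\rm pw}^2=\frac{2k(K-k)}{K(K-1)}$. This is at least $1/2$ when $k=m$.

## Appendix C. Error floor: full proofs

### C.1 Lower bound (Proposition 1)

Repeat one list whose scalar features form a vector $b\in\{0,1\}^K$ with $m$ ones. Let $\theta^\star\in\{0,a\}$, where $a=\rho/\sqrt K$.

The KL divergence from the exponential law of rate $1$ to that of rate $e^a$ is $e^a-1-a\le a^2$. Data processing and Pinsker's inequality give $\mathrm{TV}(P_0,P_{ab})\le\rho$. Labels drawn from $P_0$ are therefore admissible under both parameters. The two rewards are at distance at least $a/\sqrt2$, and any output is at least half that far from one of them.

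For the average budget, use $\lfloor\rho n\rfloor\ge\rho n/2$ copies of this list and give all other lists zero features. Labels from $P_0$ are admissible under both $\theta^\star=0$ and $\theta^\star=1$. These rewards are at distance at least $\sqrt\rho/2$. ∎

### C.2 Upper bound (Theorem 1)

**Lemma C.1.** Let $s,s'$ have range at most $R$. Put $D=\kappa\sqrt m\,\|s-s'\|_{\rm pw}$ and $\tau=\mathrm{TV}(P_s,P_{s'})$. Then $1-\tau\le e^{-D^2/2}$ and $\tau\ge\min\{1,D\}/10$.

*Proof.* By Lemma 1, some matching yields Bernoulli product laws whose mean vectors $p,q$ satisfy $D':=\|p-q\|\ge D$. Their TV distance is at most $\tau$. Bounding their overlap by their Hellinger affinity,
$$1-\tau\le\prod_e\Big(\sqrt{p_eq_e}+\sqrt{(1-p_e)(1-q_e)}\Big)\le\prod_e\sqrt{1-(p_e-q_e)^2}\le e^{-D'^2/2}.$$
This gives the first claim, and the second when $D'\ge1$.

For $0<D'<1$, set $u=(q-p)/D'$ and $S=\langle u,y-p\rangle$. Let $G(t)=\mathbb E\sin(S/4)$, where $y$ has independent Bernoulli coordinates with mean vector $p+t(q-p)$. Differentiating in each coordinate and applying the mean value theorem,
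$$G'(t)=\frac{D'}4\sum_eu_e^2\,\mathbb E\cos(S_e/4)\qquad\text{for some }S_e\text{ with }|S_e-S|\le1.$$
Since $\mathbb ES^2\le5/4$, we have $\mathbb ES_e^2\le25/4$ and $\mathbb E\cos(S_e/4)\ge4/5$. Hence $2\tau\ge G(1)-G(0)\ge D'/5$. ∎

*Proof of Theorem 1.* Fix $f\in\mathcal F$. Let $\tau_i=\mathrm{TV}(P_{f^\star(X_i)},P_{f(X_i)})$ and
$$e_i=\mathbf 1\{\tau_i\ge\tau_0\}\,\|f(X_i)-f^\star(X_i)\|_{\rm pw}^2,\qquad T_i=T(f^\star(X_i),f(X_i);\tilde\sigma_i).$$
In Definition 1, $\mathbb E_{P_s}g-\mathbb E_{P_{s'}}g=2\tau$, and corruption changes the mean of $g$ by at most $2\rho$. The conditional mean of $T_i$ is therefore at least $(1-2\rho/\tau_0)e_i\ge\gamma e_i/2$.

When $e_i>0$, the variable $T_i$ lies in an interval of length $2e_i/\tau_i$. Lemma C.1 gives $(e_i/\tau_i)^2\le Ve_i$, where $V=100\max\{4R^2,1/(\kappa^2m)\}$. With $\lambda=\gamma/(2V)$, Hoeffding's lemma shows that $\exp\big(\lambda\sum_{i\le t}(\gamma e_i/4-T_i)\big)$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $f$ satisfies
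$$\sum_iT_i\ge\frac\gamma4\sum_ie_i-\Lambda,\qquad\Lambda=\frac{\log(|\mathcal F|/\delta)}\lambda .$$

Since $T$ is antisymmetric in $(s,s')$, the objective at $f^\star$ is at most $\Lambda$. So is the objective at $\hat f$. Taking $f'=f^\star$ in the latter gives $\sum_ie_i\le8\Lambda/\gamma$ for $f=\hat f$. This is the second term of the theorem.

Now consider a list with $\tau_i<\tau_0$, and let $D$ be as in Lemma C.1. If $\rho\le1/40$, then $D\le40\rho$. Otherwise $e^{-D^2/2}\ge\gamma/2$, so $D^2\le2\log(2/\gamma)$. In both cases $D^2\le3200\rho^2\log(2/\gamma)$. Since $m\ge K/3$, this gives the first term. ∎

## Appendix D. Tractable estimation: full proofs

### D.1 Coupling and concentration

Using maximal coupling and fresh independent randomness, attach to each round a clean PL ranking $\sigma_i$ and a flag $z_i\in\{0,1\}$ such that $\tilde\sigma_i=\sigma_i$ when $z_i=0$. Let $\mathcal G_i$ be generated by the earlier rounds, the list $X_i$ and its matching. By flagging extra rounds at random, we may arrange that $\mathbb P(z_i=1\mid\mathcal G_i)=\rho$. The flag may depend on $\sigma_i$.

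Let $y_i$ be the matched labels of $\sigma_i$, and put $\xi_i=y_i-\mathbb E[y_i\mid\mathcal G_i]$. Given $\mathcal G_i$, its coordinates are independent centered Bernoulli variables. We have
$$\tilde y_i=\phi(A_i\theta^\star)+\xi_i+o_i^\star,\qquad\|o_i^\star\|\le\nu,\qquad\text{whenever }z_i=0.\tag{D.1}$$
Here $o_i^\star=0$ except in Corollary 2. We also set $o_i^\star=0$ when $z_i=1$.

Define symmetric matrices $\Sigma_i$ by $v^\top\Sigma_iv=\|f_v(X_i)\|_{\rm pw}^2$, and put $L=\log(1/\rho)$.

**Lemma D.1.** With probability at least $1-\delta$, the following hold.

(a) Each of these has norm at most $\eta$:
$$\hat{\mathbb E}(z-\rho),\quad\hat{\mathbb E}(z-\rho)H,\quad\hat{\mathbb E}(z-\rho)H\otimes H,\quad\hat{\mathbb E}A^\top\xi,\quad\hat{\mathbb E}(A^\top\xi)\otimes H,\quad\hat{\mathbb E}\,U(\xi),\quad\hat{\mathbb E}(H-m\Sigma).$$

(b) For all $\|\theta\|\le B$ and all $v$, with $\Delta_i=\phi(A_i\theta^\star)-\phi(A_i\theta)$ and $h_i=\|A_iv\|^2$,
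$$\hat{\mathbb E}(1-z)\,v^\top Z(\xi+\Delta)v\le\hat{\mathbb E}(\rho+\|\Delta\|^2)h+\eta\|v\|^2,\tag{D.2}$$
$$-\hat{\mathbb E}\,v^\top Z(\xi+\Delta)v\le\hat{\mathbb E}\|\Delta\|^2h+\eta\|v\|^2,\tag{D.3}$$
$$\hat{\mathbb E}\big(\langle\xi,Av\rangle^2-Lh\big)_+\le\rho\,\hat{\mathbb E}h+\eta\|v\|^2.\tag{D.4}$$

*Proof.* Each quantity in (a) is an average of martingale differences of norm at most $K^C$. Apply (B.1).

For (b), note first that every $r\in[-1,1]^m$ satisfies
$$\langle r,A_iv\rangle^2-h_i\le v^\top Z_i(r)v\le\langle r,A_iv\rangle^2.\tag{D.5}$$
Fix $(\theta,v)$. By conditional independence, $v^\top Z_i(\xi_i+\Delta_i)v$ has conditional mean
$$\langle\Delta_i,A_iv\rangle^2-\sum_e\Delta_{ie}^2(A_iv)_e^2,$$
whose absolute value is at most $\|\Delta_i\|^2h_i$. Since $\xi_i+\Delta_i=y_i-\phi(A_i\theta)\in[-1,1]^m$, (D.5) gives $-z_iv^\top Z_i(\xi_i+\Delta_i)v\le z_ih_i$. Finally, Hoeffding's inequality gives $\mathbb P(\langle\xi_i,A_iv\rangle^2>th_i\mid\mathcal G_i)\le2e^{-2t}$. Integrating over $t\ge L$, the left summand in (D.4) has conditional mean at most $\rho^2h_i$.

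Thus, for unit $v$, each inequality reads $\hat{\mathbb E}D(\theta,v)\le\eta$ with $\mathbb E[D_i\mid\mathcal G_i]\le0$. The functions $D_i$ are bounded and Lipschitz in $(\theta,v)$, with constants $(KB)^C$. Apply Azuma's inequality at level $\eta/2$ on a net of size $(KB/\eta)^{Cd}$, and extend to all $\theta$ and unit $v$ by the Lipschitz bound. Homogeneity gives all $v$. ∎

The rest of the analysis is deterministic on this event.

### D.2 The coarse fit (Proposition 2)

We use only (D.1) and Lemma D.1(a).

**Feasibility.** Evaluate at $(\theta,u,r,o)=(\theta^\star,z,\xi,o^\star)$. Constraint (2) is immediate, and the bounds on (4) follow from Lemma D.1(a). Constraint (3) follows from (D.1), because $\phi'\ge\kappa$ on $[-R,R]$.

**Notation.** Fix any feasible $\tilde{\mathbb E}$. Define the polynomials
$$v=\theta-\theta^\star,\qquad h_i=\|A_iv\|^2,\qquad\alpha_i=\langle\xi_i,A_iv\rangle,\qquad\beta_i=\langle r_i,A_iv\rangle,$$
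$$g_i=(1-z_i)(1-u_i),\qquad q_i=1-g_i.$$
Write $\mathsf M[p]=\frac1n\sum_i\tilde{\mathbb E}p_i$ and $N=\mathsf M[h^2]$. Modulo (2), both $g_i$ and $q_i$ equal their squares, and $u_i+z_i-q_i=(z_iu_i)^2$.

**Tensor constraints.** The polynomial $2\|\theta\|^2+2B^2-\|v\|^2$ is a sum of squares. Together with (2), this gives $\tilde{\mathbb E}\|v\|^{2k}\le(2B)^{2k}$ for $k\le4$. By Cauchy–Schwarz, $\tilde{\mathbb E}\langle W,v^{\otimes k}\rangle=O_*(\eta)$ for every order-$k$ tensor $W$ in (4) or Lemma D.1(a). Therefore
$$\mathsf M[q]\le3\rho,\qquad\mathsf M[qh^2]\le2\rho N+O_*(\eta),\qquad\mathsf M[h(\alpha-\beta)]=O_*(\eta).\tag{D.6}$$

**Fourth moments.** Fix $i$. Put $c_e=r_{ie}(A_iv)_e$ and $p_k=\sum_ec_e^k$, so that $p_1=\beta_i$. Newton's identity gives
$$U:=\langle U_i(r_i),v^{\otimes4}\rangle=p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4 .$$
Each of the following is a sum of squares of degree 8:
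$$p_1^2p_2+2p_1p_3+p_4=\sum_e(p_1c_e+c_e^2)^2,\qquad p_2^2-p_4,\qquad(p_1^2-10p_2)^2.$$
Hence, under $\tilde{\mathbb E}$,
$$p_1^4\le U+10p_1^2p_2+7p_2^2\le U+\tfrac12p_1^4+57p_2^2.$$
Also, $h_i^2-p_2^2=(h_i+p_2)\sum_e(1-r_{ie}^2)(A_iv)_e^2$ has nonnegative pseudo-expectation. Averaging over $i$ gives $\mathsf M[\beta^4]\le114N+O_*(\eta)$.

The same argument applies to $\alpha$, with the constants $\xi_i$ in place of $r_i$. Moreover,
$$8(\alpha^4+\beta^4)-(\beta-\alpha)^4=(\alpha+\beta)^2(7\alpha^2-10\alpha\beta+7\beta^2)$$
is a sum of squares. We conclude that
$$\mathsf M[(\beta-\alpha)^4]\le CN+O_*(\eta).\tag{D.7}$$

**Monotonicity.** For each $i$ with $z_i=0$ and each $e$, take (3) at the grid point $t$ nearest to $A_{ie}^\top\theta^\star$. Multiply by the sum of squares $h_i$.

Replacing $t$ by $A_{ie}^\top\theta^\star$ changes the bracket in (3) by an affine function of $r_{ie}$, $o_{ie}$ and $A_{ie}^\top\theta$ with coefficients $O_*(\eta)$. By Cauchy–Schwarz and (2), this changes the pseudo-expectation by $O_*(\eta)$. Summing over $e$, averaging over $i$ and using (D.1), we obtain
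$$\kappa\,\mathsf M[gh^2]\le\mathsf M[gh(\alpha-\beta)]+\mathsf M\big[gh\langle o^\star-o,Av\rangle\big]+O_*(\eta).$$

Completing the square and using (2) gives $\langle o_i^\star-o_i,A_iv\rangle\le\kappa h_i/2+2\nu^2/\kappa$. We may multiply this by the sum of squares $g_i^2h_i$. Since $\mathsf M[gh]\le\sqrt N$, (D.6) yields
$$\frac{\kappa\gamma}2N\le\mathsf M[qh(\beta-\alpha)]+\frac{2\nu^2}\kappa\sqrt N+O_*(\eta).\tag{D.8}$$

**Conclusion.** If $N\le\rho^3$, then $N\le\zeta^4$. Otherwise, every $O_*(\eta)$ term is at most both $\rho N$ and $\rho^{3/4}N^{3/4}$. Two applications of Cauchy–Schwarz, followed by (D.6) and (D.7), give
$$\mathsf M[qh(\beta-\alpha)]\le\mathsf M[qh^2]^{1/2}\,\mathsf M[q]^{1/4}\,\mathsf M[(\beta-\alpha)^4]^{1/4}\le C\rho^{3/4}N^{3/4}.$$
Substituting in (D.8) gives $N^{1/4}\le C(\rho^{3/4}+\nu)/(\kappa\gamma)$. This is at most $\zeta$ when $C_0$ is large enough.

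Finally, Cauchy–Schwarz gives $\|A_i(\theta_1-\theta^\star)\|^4\le(\tilde{\mathbb E}h_i)^2\le\tilde{\mathbb E}h_i^2$, and also $\|\theta_1\|\le B$. ∎

### D.3 Reweighting and refitting (Theorem 2)

Let $\Delta_i=\phi(A_i\theta^\star)-\phi(A_i\theta_1)$. Proposition 2 gives $\hat{\mathbb E}\|\Delta\|^4\le\zeta^4$. When $z_i=0$, we have $\tilde r_i=\xi_i+\Delta_i$. By Lemma D.1(a) and (D.2), the choice $w_i=1-z_i$, $\lambda_i=\|\Delta_i\|^2$ is therefore feasible in Step 2. By Proposition 2, $\theta^\star$ is feasible in Step 3.

Fix the $(w,\lambda)$ and $\hat\theta$ found by the algorithm. All quantities in this subsection are numerical:
$$v=\hat\theta-\theta^\star,\qquad h_i=\|A_iv\|^2,\qquad S=\hat{\mathbb E}h,\qquad\Gamma=\rho LS+\zeta^4,$$
$$\beta_i=\langle\xi_i+\Delta_i,A_iv\rangle,\qquad\tilde\beta_i=\langle\tilde r_i,A_iv\rangle,\qquad q_i=1-w_i(1-z_i).$$
Since $\zeta^4\ge\rho^3$, the quantity $\Gamma$ dominates every $O_*(\eta)$ term.

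Minkowski's inequality gives $\hat{\mathbb E}h^2\le16\zeta^4$. By Cauchy–Schwarz,
$$\hat{\mathbb E}\lambda h\le4\zeta^4,\qquad\hat{\mathbb E}\|\Delta\|^2h\le4\zeta^4.\tag{D.9}$$
Since $z_i\le q_i\le z_i+1-w_i$, constraint (5) and Lemma D.1(a) give
$$\hat{\mathbb E}z\le\hat{\mathbb E}q\le3\rho,\qquad\hat{\mathbb E}zh\le\hat{\mathbb E}qh\le2\rho S+O_*(\eta).\tag{D.10}$$

**Optimality.** The first-order condition in Step 3 gives
$$\hat{\mathbb E}\langle\phi(A\hat\theta)-\phi(A\theta_1)-w\tilde r,\,Av\rangle\le0.$$
Write $\phi(A\hat\theta)-\phi(A\theta_1)=\phi(A\hat\theta)-\phi(A\theta^\star)+\Delta$. Using $\phi'\ge\kappa$ on $[-R,R]$ and $\hat{\mathbb E}\langle\xi,Av\rangle=O_*(\eta)$,
$$\kappa S\le\hat{\mathbb E}w\tilde\beta-\hat{\mathbb E}\beta+O_*(\eta)=\hat{\mathbb E}wz\tilde\beta-\hat{\mathbb E}q\beta+O_*(\eta).\tag{D.11}$$

**Lost clean mass.** We have
$$\beta_i^2\le2Lh_i+2\big(\langle\xi_i,A_iv\rangle^2-Lh_i\big)_++2\|\Delta_i\|^2h_i.$$
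Multiply by $q_i\in[0,1]$ and apply (D.10), (D.4) and (D.9) to the three terms. This gives
$$\hat{\mathbb E}q\beta^2\le C\Gamma.\tag{D.12}$$

**Retained corrupted mass.** Since $w_i(1-z_i)Z_i(\tilde r_i)=(1-q_i)Z_i(\xi_i+\Delta_i)$, the two sides of (D.5) give
$$\hat{\mathbb E}wz\tilde\beta^2\le\hat{\mathbb E}zh+\hat{\mathbb E}\,w\,v^\top Z(\tilde r)v-\hat{\mathbb E}\,v^\top Z(\xi+\Delta)v+\hat{\mathbb E}q\beta^2.$$
Bound the four terms by (D.10), (6), (D.3) and (D.12), respectively, and then use (D.9). We obtain
$$\hat{\mathbb E}wz\tilde\beta^2\le C\Gamma.\tag{D.13}$$

**Conclusion.** Apply Cauchy–Schwarz to the two terms in (D.11). By (D.10), (D.12) and (D.13),
$$\kappa S\le C\sqrt{\rho\Gamma}\le C\rho\sqrt{LS}+C\sqrt\rho\,\zeta^2.$$
Therefore
$$S\le C\Big(\frac{\rho^2L}{\kappa^2}+\frac{\sqrt\rho\,\zeta^2}\kappa\Big)\le\frac{C\rho^2L}{\kappa^3\gamma^2}.$$
Lemma D.1(a) gives $m\,\mathrm{Err}_n(f_{\hat\theta})^2\le S+O_*(\eta)$, which proves (1). ∎

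### D.4 Consequences (Corollaries 1 and 2)

*Proof of Corollary 1.* Split the failure probability between Theorem 2 and one further use of (B.1). The latter shows that $\hat{\mathbb E}\Sigma$ is within $\eta$ of the average of $\mathbb E[\Sigma_i\mid\text{past}]$. This proves (a).

In (b), $\mathbb E[\Sigma_i\mid\text{past}]=2\,\mathbb E_x\mathrm{Cov}_{\pi_{\vartheta_i}}(\psi)$. By the Gibbs variational identity, the suboptimality equals $\mathbb E_x\mathrm{KL}(\pi_{\hat\theta}\|\pi_{\theta^\star})$. Put $v=\hat\theta-\theta^\star$. Taylor's formula for the log-partition function bounds each KL divergence by $\frac12\sup_{\|\theta\|\le B}\mathrm{Var}_{\pi_\theta}(v^\top\psi)$.

Any two policies with parameters in this ball have density ratio at most $e^{4B}$, so their variances differ by at most that factor. The suboptimality is thus at most $\frac14e^{4B}\big(\mathrm{Err}_n(f_{\hat\theta})^2+O_*(\eta)\big)$. Now apply (1) with $1/\kappa\le4e^{2B}$. ∎

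*Proof of Corollary 2.* Define $z_i$ from the assumed coupling. Moving $k$ candidates changes at most $k$ matched labels. Misspecification changes each Bernoulli mean by at most $\varepsilon/2$. Hence (D.1) holds with the stated $\nu$, and Lemma D.1(a) is unchanged.

Appendix D.2 gives $\hat{\mathbb E}\|A(\theta_1-\theta^\star)\|^2\le\zeta^2$. Pass from $H$ to $m\Sigma$ by Lemma D.1(a), and add at most $2\varepsilon$ for the distance from $f_{\theta^\star}$ to $f^\star$. ∎

## Appendix E. Limits of loss minimization: full proofs

Write $s\circ\sigma=(s_{\sigma_1},\dots,s_{\sigma_K})$. In both constructions we present the candidates in uniformly random order. This replaces $\ell(s,\sigma)$ in the risk by
$$\mathbb E_\pi\,\ell(s\circ\pi,\pi^{-1}\sigma)=F(s\circ\sigma),\qquad\text{where }F(u)=\mathbb E_\pi\,\ell(u\circ\pi,\pi^{-1})$$
and $\pi$ is uniform on $S_K$. If $\ell$ is convex in the scores, then $F$ is convex.

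We also use the fact that, for $a\ge0$, the exponential density of rate $e^a$ is at most $e^a$ times that of rate $1$. In particular, the two laws are within TV distance $a$.

### E.1 Convex losses (Theorem 3)

Let $b\in\{0,1\}^K$ have $k$ ones. Use one list with features $\psi=b-(k/K)\mathbf 1$, and let $\theta^\star=a\in(0,1]$. Suppose that
$$P_{ab}(\sigma_t=j)\le\frac1{(1-\rho)K}\qquad\text{for all }j,t.\tag{E.1}$$
Then the matrix with entries $\rho^{-1}\big(1/K-(1-\rho)P_{ab}(\sigma_t=j)\big)$ is doubly stochastic. By Birkhoff's theorem, it is the matrix of position marginals of some law $Q'$ on rankings.

Under the admissible law $Q=(1-\rho)P_{ab}+\rho Q'$, every $\sigma_t$ is uniform. Thus $\mathbb E_Q[\psi\circ\sigma]=0$, and Jensen's inequality gives
$$\mathcal L(\theta)=\mathbb E_QF(\theta\,\psi\circ\sigma)\ge F(0)=\mathcal L(0)\qquad\text{for all }\theta.$$
Meanwhile $\mathrm{Err}(f_0)=a\|b\|_{\rm pw}$. We verify (E.1) for two choices of $(k,a)$.

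*First choice:* $k=m$ and $a=\rho/(2+2\log K)$. Exchanging two candidates in a ranking leaves the product of the PL numerators unchanged. It changes the denominator with $l$ remaining candidates by a factor of at most $1+(e^a-1)/l$. The total factor is at most $e^{2a(1+\log K)}=e^\rho\le1/(1-\rho)$.

At each position, some candidate has probability at most $1/K$, so (E.1) follows. This choice gives $\mathrm{Err}(f_0)\ge c\rho/\log K$. If $K<1/\rho$, it also gives $\mathrm{Err}(f_0)\ge c\rho^{3/2}$.

*Second choice, for $K\ge1/\rho$:* $k=\lceil\rho K/2\rceil\le\rho K$ and $a=\rho/2$. By symmetry, a candidate with $b_j=0$ occupies a given position with probability at most $1/(K-k)\le1/((1-\rho)K)$.

For a candidate with $b_j=1$, lower its clock rate to $1$. It is then one of $K-k+1$ exchangeable candidates. Its original probability is therefore at most
$$\frac{e^a}{K-k+1}\le\frac1{(1-\rho/2)^2K}\le\frac1{(1-\rho)K}.$$
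So (E.1) holds, and $\mathrm{Err}(f_0)^2\ge a^2\rho/2=\rho^3/8$. ∎

### E.2 Arbitrary losses (Theorem 4)

Set
$$\Lambda=\log(3/\rho),\qquad N=\big\lceil e^{\Lambda+\sqrt{\Lambda\log K}}\big\rceil,\qquad a=\frac1{2N}.$$
Let $\Omega$ be the set of vectors in $\{0,1\}^K$ with $m$ ones. Let $\mathrm{dist}$ be half the Hamming distance. It counts the exchanges needed to pass between two vectors, and its maximum is $m$. Define
$$G(b)=F(ab),\qquad\omega(t)=\max\{G(b)-G(b'):\mathrm{dist}(b,b')\le t\}.$$
We compare what corruption gains at scale $Nt$ with what clean data can recover, which is controlled at scale $t$.

**Step 1: clean data barely separate Lipschitz functions.** We claim that if $H$ is $\lambda$-Lipschitz on $\Omega$, then
$$\mathbb E_{\sigma\sim P_{ab}}\big[H(b'\circ\sigma)-H(b\circ\sigma)\big]\le2a\lambda\,\mathrm{dist}(b,b').\tag{E.2}$$
Join $b$ to $b'$ by a shortest path. Consider one step $u\to u\circ\tau$, where $\tau$ is a transposition. The increment $\chi(\sigma)=H(u\circ\tau\circ\sigma)-H(u\circ\sigma)$ satisfies $|\chi|\le\lambda$ and $\chi(\tau\sigma)=-\chi(\sigma)$.

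If $\sigma\sim P_{ab}$, then $\tau\sigma\sim P_{ab\circ\tau}$. Therefore
$$\mathbb E_{P_{ab}}\chi=\tfrac12\big(\mathbb E_{P_{ab}}\chi-\mathbb E_{P_{ab\circ\tau}}\chi\big)\le\lambda\,\mathrm{TV}(P_{ab},P_{ab\circ\tau})\le2a\lambda,$$
because at most two clock rates change. Summing along the path proves (E.2).

**Step 2: Lipschitz approximation.** For an integer $t\ge1$, put
$$H(b)=\min_{u\in\Omega}\Big\{G(u)+\frac{\omega(t)}t\,\mathrm{dist}(b,u)\Big\}.$$
This function is $\omega(t)/t$-Lipschitz. Cutting a shortest path into pieces of length at most $t$ shows that $G(b)-G(u)\le\omega(t)(1+\mathrm{dist}(b,u)/t)$. Hence $G-\omega(t)\le H\le G$. By (E.2),
$$\mathbb E_{P_{ab}}\big[G(b'\circ\sigma)-G(b\circ\sigma)\big]\le2\omega(t)\qquad\text{if }\mathrm{dist}(b,b')\le Nt.\tag{E.3}$$
The function $G$ itself is $\omega(1)$-Lipschitz. So when $\mathrm{dist}(b,b')\le1$, the left side of (E.3) is at most $\omega(1)/N\le\rho\,\omega(1)/3$.

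**Step 3: corruption wins at some scale.** Let $Q_b=(1-\rho)P_{ab}+\rho\,\delta_{\rm id}$, where $\delta_{\rm id}$ is the point mass at the identity ranking. Define
$$M=\max_{b,b'\in\Omega}\mathbb E_{Q_b}\big[G(b\circ\sigma)-G(b'\circ\sigma)\big]\ge0.$$
Choosing pairs that attain $\omega(1)$ and $\omega(Nt)$, Step 2 gives
$$M\ge\tfrac23\rho\,\omega(1),\qquad M\ge\rho\,\omega(Nt)-2\omega(t).$$
By induction, $\omega(N^j)\le(3/\rho)^{j+1}M$ for all $j\ge0$. With $J=\lceil\log K/\log N\rceil$, it follows that $\omega(m)\le(3/\rho)^{J+1}M$.

**Step 4: the instance.** Let $(b,b')$ attain $M$, and let $u,u'\in\Omega$ be at distance $m$. Put
$$p=\tfrac12(\rho/3)^{J+1},\qquad\theta^\star=(\sqrt2a,0),\qquad\theta'=(0,\sqrt2a).$$
With probability $1-p$, present the list with features $(b_j,b_j')/\sqrt2$ and label law $Q_b$. With probability $p$, present the list with features $(u_j,u_j')/\sqrt2$ and clean labels. Both parameters have norm and score range at most $1$, and
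$$\mathcal L(\theta')-\mathcal L(\theta^\star)\le-(1-p)M+p\,\omega(m)\le0.$$
The second list alone gives
$$\mathrm{Err}(f_{\theta'})^2\ge p\,\frac{4a^2m}{K-1}\ge\frac{(\rho/3)^{J+1}}{4N^2}.$$
Finally, $J+1\le2+\sqrt{(\log K)/\Lambda}$ and $N\le2e^{\Lambda+\sqrt{\Lambda\log K}}$. Therefore
$$\mathrm{Err}(f_{\theta'})^2\ge\tfrac1{16}\exp\big(-4\Lambda-3\sqrt{\Lambda\log K}\big).$$
Taking square roots proves the theorem. ∎
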